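# A $(1+\varepsilon)$-Competitive Policy for Age of Information in the Non-Preemptive Multi-Source M/G/1 Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sources that generate updates according to Poisson processes and share one non-preemptive channel to a monitor. Each source has its own known, general transmission delay distribution, and a target for its average age of information (AoI). For every fixed $\varepsilon>0$, we construct an online policy that meets all targets within a factor $1+\varepsilon$ whenever some online policy meets them. The construction takes a number of real-arithmetic operations linear in $N$, with a constant that grows very quickly with $1/\varepsilon$. The factor previously stated for this problem was 3, and we also show that the policy behind that statement has an unbounded ratio. For the weighted sum of average AoIs, we obtain the factor $1+\varepsilon$ in polynomial time for fixed $\varepsilon$.

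## I. Introduction

In monitoring and control, sources with very different freshness requirements often share a channel. A long transmission by one source makes all the others stale, so a scheduler must account for delay distributions as well as the availability of fresh updates. In this paper, we ask how closely an efficiently computable policy can match the best online policy.

We use the multi-source M/G/1 model of Saurav [1]. Freshness is measured by the age of information (AoI) [2], and source $\ell$ has a target $\alpha_\ell$ for its long-term average AoI (AAoI). The target vectors attainable by online policies form the capacity region $\mathcal C$. The main theorem of [1] states that a stationary randomized policy $\pi_R$ attains $3\boldsymbol\alpha$ for every $\boldsymbol\alpha\in\mathcal C$.

We replace 3 by $1+\varepsilon$ (Theorem 1). For fixed $\varepsilon$, our procedure takes $O(N)$ operations, and either certifies that $\boldsymbol\alpha\notin\mathcal C$ or returns a policy that attains $(1+\varepsilon)\boldsymbol\alpha$. No bound is imposed on the ratios between targets, generation rates or delay moments. We prove the same factor for the weighted sum of AAoIs (Theorem 2). We also show that $\pi_R$ has no constant ratio, even for two sources with deterministic delays (Proposition 1).

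The improvement has two costs. Our policy uses the delay distributions, whereas the probabilities of $\pi_R$ use only means. Also, the dependence of its running time on $\varepsilon$ is a tower of exponentials, so the result concerns approximability rather than practical implementation.

Earlier guarantees for heterogeneous sources are constant factors. In slotted networks, the factor 2 is known when fresh updates are always available [3], the factor 4 for Bernoulli arrivals [4], and the factor 3 for periodic arrivals [5]. Saurav and Vaze [6] state a factor for a weighted G/G/1 problem that equals 4 for Poisson arrivals. Their benchmark knows the generation times in advance, while ours, like that of [1], is online.

Sharper results cover narrower models. Optimal policies are known for one source with zero delay and a transmission cost [7], and for sources sampled at will with a common delay distribution [8]. The closest approximation scheme is that of Kenyon, Schabanel and Young [9] for data broadcast, where messages have unit length and are always available.

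Our construction has three parts. First, low-rate random polling reduces the problem to controlling truncated ages and the tails of long transmissions. Second, sources with tight targets are scheduled by a finite-horizon problem, in which sources with loose targets appear only as demands for channel time. Third, a coupling reduces that problem to a size independent of $N$.

Several ingredients come from earlier work. Threshold marking of updates is used in [1], [7]. The separation into important, numerous and negligible items follows [9], and lower bounds that charge for long messages appear in [10]. We also use the shifting technique [11], Poisson approximation of adaptive policies as in Li and Yuan [12], and a propagation-of-chaos argument [13].

Section II defines the model, and Section III gives necessary conditions for feasibility. Section IV presents the policy and the main theorem. Section V treats the weighted objective, and Section VI gives the example for $\pi_R$. The lemmas are proved in the appendices.

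## II. System Model

Source $\ell\in\{1,\dots,N\}$ generates packets as an independent Poisson process with mean inter-generation time $\mu_\ell\in(0,\infty)$. At most one packet is in transmission at a time. Each transmission of source $\ell$ has an independent delay $d_\ell\sim\mathcal D_\ell$, not known in advance, with mean $\gamma_\ell\in(0,\infty)$ and second moment $s_\ell$. The AoI $\Delta_\ell(t)$ is the time since the generation of the freshest delivered packet of source $\ell$, and $\Delta_\ell(0)=0$.

**Definition 1.** $\Pi$ is the set of centralized, causal, possibly randomized policies that never preempt a transmission.

To *serve* $\ell$ means to transmit its latest packet or, if it has no fresh packet, to hold the channel for an independent time drawn from $\mathcal D_\ell$. Let $e(t)$ be the left-continuous elapsed time of the transmission or service in progress, and $0$ if there is none. Nothing is delivered during a service, so $\Delta_\ell(t)\ge e(t)$ for almost all $t$.

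Write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. For a nonnegative process $Y$, define its long-run mean, and the cost of a policy, by

$$\langle Y\rangle=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,Y(v)\,dv,\qquad \Gamma(\pi;\boldsymbol\alpha)=\max_\ell\frac{\langle\Delta_\ell\rangle}{\alpha_\ell}.$$

**Definition 2.** The *capacity region* $\mathcal C$ consists of all $\boldsymbol\alpha$ for which some $\pi\in\Pi$ has $\langle\Delta_\ell\wedge L\rangle\le\alpha_\ell$ for all $\ell$ and all $L<\infty$. The *competitive ratio* of a policy constructed from $\boldsymbol\alpha$ is $\mathrm{CR}_\pi=\sup_{\boldsymbol\alpha\in\mathcal C}\Gamma(\pi;\boldsymbol\alpha)$.

**Remark 1.** In [1], the time limit is taken inside the expectation. By the reverse Fatou lemma, every vector feasible in that sense lies in $\mathcal C$. By Fatou's lemma, the expected lower limit of the time-average AoI is at most $\langle\Delta_\ell\rangle$. Our guarantees therefore cover both conventions.

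**Remark 2.** We count real-arithmetic operations, including rounding and elementary functions. Evaluating $\mathbb E(d_\ell-x)_+^k$ for $k\in\{1,2\}$, or drawing a uniform variable or a sample from $\mathcal D_\ell$, counts as one operation. Constants in $O(\cdot)$ are absolute unless $\varepsilon$ is said to be fixed.

## III. Capacity Region $\mathcal C$

For $\alpha_\ell\ge\mu_\ell$, define

$$T_\ell=\alpha_\ell+\sqrt{\alpha_\ell^2-\mu_\ell^2}\in[\alpha_\ell,2\alpha_\ell],\qquad\text{so that}\qquad\frac{T_\ell^2+\mu_\ell^2}{2T_\ell}=\alpha_\ell.\tag{1}$$

**Lemma 1.** Let $\pi$ witness $\boldsymbol\alpha\in\mathcal C$, and let $R_\ell(t)$ count its transmissions of source $\ell$ started before $t$. There are times $t_k\to\infty$ such that the limits $f_\ell=\lim_k\mathbb E R_\ell(t_k)/t_k$ exist and satisfy:

1. $\alpha_\ell\ge\mu_\ell$ and $f_\ell\ge1/T_\ell$ for all $\ell$;
2. $\sum_\ell f_\ell\gamma_\ell\le1$;
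3. for all $\ell$ and all $a\ge0$,

$$\limsup_k\frac1{t_k}\int_0^{t_k}\mathbb E[\Delta_\ell(t)\wedge a]\,dt+\frac12\sum_i f_i\,\mathbb E(d_i-a)_+^2\le\alpha_\ell.\tag{2}$$

*Proof:* See Appendix A. ∎

**Corollary 1.** If $\boldsymbol\alpha\in\mathcal C$ and the time unit is chosen so that $\min_\ell\alpha_\ell=1$, then $\sum_\ell f_\ell s_\ell\le2$ and $\sum_\ell(\gamma_\ell+s_\ell)/\alpha_\ell\le6$.

*Proof:* Take $a=0$ in (2), and use part 2 together with $1/\alpha_\ell\le2f_\ell$. ∎

In particular, $\mathcal C$ is empty if some $s_\ell$ is infinite, so from now on all $s_\ell$ are finite. No competitive ratio $c<1$ is possible: it would put $c^k\boldsymbol\alpha$ in $\mathcal C$ for all $k$, contradicting $\alpha_\ell\ge\mu_\ell$.

## IV. Randomized Policy $\pi_\varepsilon$

Throughout this section, $1/\varepsilon\ge10$ is an integer and $\min_\ell\alpha_\ell=1$.

### A. Polling

We first describe how to add polls to an *inner policy*, which runs on its own clock. Polls of source $\ell$ are issued as an independent Poisson process of rate $r_\ell>0$ on this clock. Each poll causes one service of $\ell$. It is executed at once if the inner policy is idle. Otherwise it is executed immediately after the current inner service, in order of issue.

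Let $X(v)$ be $v$ plus the total delay of the polls issued by inner time $v$. An inner decision at time $v$ is carried out at real time $X(v)$. A packet generated at real time $X(v)$ is shown to the inner policy with generation time $v$. Packets generated in the jump intervals of $X$ are hidden from it. This is causal, because all polls issued by an inner decision time have been completed when that decision is carried out.

**Lemma 2.** Let $\Delta'_\ell$ and $e$ be the ages and the elapsed service time of the inner policy run alone. Put $\rho=\sum_\ell r_\ell\gamma_\ell$ and $\sigma=\sum_\ell r_\ell s_\ell$. Let $F_\ell$ be a sum of independent exponential variables with means $\mu_\ell$ and $1/r_\ell$. For all $a\ge0$ and $\kappa>0$, the policy with polls satisfies

$$\langle\Delta_\ell\rangle\le\frac\sigma2+(1+\rho)^2\Big[(1+\kappa)\big(\langle\Delta'_\ell\wedge a\rangle+\langle(e-a)_+\rangle\big)+\mathbb E\big((1+\kappa^{-1})F_\ell-a\big)_+\Big].\tag{3}$$

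*Proof:* See Appendix B. ∎

The two inner-policy terms in (3) correspond to the two terms in (2). It remains to design an inner policy that controls them.

### B. Time Scales and Rounding

For an integer $K\ge\varepsilon^{-2}$, set

$$A=K/\varepsilon^5,\qquad H=A^2/\varepsilon^2,\qquad\theta=\varepsilon^2/H,\qquad n=H/\theta,\qquad\xi=n^{-4},$$

$$\Theta=n^{6(n+3)},\qquad D=\Theta nH,\qquad B=D^2,\qquad\eta=D^{-8\cdot4^n},\qquad K^+=BH/\varepsilon.$$

Here $A$ is the level at which ages are truncated, $H$ is the frame length, $\theta$ is the slot length, and $B$ is the number of frames in a round.

A source is *fast* if $\alpha_\ell\le K$, *medium* if $K<\alpha_\ell\le K^+$, and *slow* otherwise. Its *load* is $(\gamma_\ell+s_\ell)/\alpha_\ell$, rounded up to a multiple of $\varepsilon^2/N$. (Grids that depend on $N$ are needed only in Section V.) Let $K_0=\varepsilon^{-2}$ and $K_{i+1}=K_i^+$.

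**Definition 3.** A pair $(\boldsymbol\alpha,K)$ with $K\in\{K_i:0\le i<\varepsilon^{-2}\}$ is *admissible* if $\alpha_\ell\ge\mu_\ell$ for all $\ell$, the total load is at most $7$, and the medium sources have total load at most $7\varepsilon^2$.

The $\varepsilon^{-2}$ medium ranges are disjoint. By Corollary 1, every $\boldsymbol\alpha\in\mathcal C$ therefore has an admissible $K$. Fix an admissible pair. All the parameters above are bounded in terms of $\varepsilon$.

For a delay $d$, let $\bar d=d\wedge H$. Let $\tilde d$ be the random rounding of $\bar d$ to an adjacent multiple of $\theta$ with $\mathbb E[\tilde d\mid d]=\bar d$. Its law is given by finite differences of $x\mapsto\mathbb E(d-x)_+$, and $\mathbb P(\tilde d_\ell>0)\le\gamma_\ell/\theta$. Define

$$\chi(d)=\tfrac12(d-A)_+^2,\qquad c_\ell=\mathbb E\chi(d_\ell).$$

We next modify $\tilde d$ to a *reported delay* $\hat d$, so that the sources fall into finitely many types.

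*Slow sources.* Let $m_\ell=\mathbb P(\tilde d_\ell>0)$. In the law of $\tilde d_\ell$ given $\tilde d_\ell>0$, round the masses below $H$ down to multiples of $\xi$, and move the remainder to $H$. The resulting law $\nu$, with mean $\bar\nu$, is the *type* of $\ell$.

Let $\hat d_\ell=0$ when $\tilde d_\ell=0$. Given $\tilde d_\ell>0$, couple $\hat d_\ell\sim\nu$ with $\tilde d_\ell$ so that they differ with probability at most $n\xi$. The two conditional means are at least $\theta$ and differ by at most $Hn\xi\le\theta$. Hence

$$\tfrac12m_\ell\bar\nu\le\mathbb E\bar d_\ell\le2m_\ell\bar\nu.\tag{4}$$

With each summand rounded down to a multiple of $\xi/N$, define

$$q_\nu=\sum_{\ell\text{ of type }\nu}\frac{Hm_\ell}{T_\ell},\qquad P_0=\sum_{\ell\text{ slow}}\frac{c_\ell}{T_\ell}.$$

Even before rounding, $\sum_\nu q_\nu\le7n$ and $P_0\le7$.

*Fast sources.* The *size* $z_\ell$ is $\gamma_\ell+s_\ell$ rounded up to a multiple of $1/N$. The sizes sum to at most $8K$. Round $\alpha_\ell$ up to a multiple $\hat\alpha_\ell$ of $\varepsilon$. Round each of

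$$1-\exp(-\theta/\mu_\ell),\qquad\mathbb P(\tilde d_\ell=j\theta)/z_\ell\quad(1\le j\le n),\qquad c_\ell/z_\ell$$

down to a multiple of $\xi$, and denote the results by $\beta_\ell$, $p_\ell(j)/z_\ell$ and $\hat c_\ell/z_\ell$. These $n+3$ rounded numbers, including $\hat\alpha_\ell$, form the *type* of $\ell$. There are at most $\Theta$ fast types and at most $\Theta$ slow types.

Call a fast source *light* if $z_\ell\le\eta\xi/\Theta$. Treat the light sources of each type as follows.

- If their total size is at least $\xi/\Theta$, they form a *crowd*, with shares $\psi_\ell$ proportional to $z_\ell$.
- Otherwise, reset their $p_\ell$ and $\hat c_\ell$ to zero. If there are at least $1/\eta$ of them, they form a crowd with equal shares.

In every crowd $G$, the shares sum to $1$ and are at most $\eta$. Moreover, $(p_\ell,\hat c_\ell)=\psi_\ell(p_G,\hat c_G)$, where $p_G$ and $\hat c_G$ are the totals of the crowd. The other fast sources are *individuals*. There are at most $8K\Theta/(\eta\xi)+\Theta/\eta$ of them.

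Obtain $\hat d_\ell$ by randomly replacing $\tilde d_\ell$ with $0$, so that $\mathbb P(\hat d_\ell=j\theta)=p_\ell(j)$ for $j\ge1$. The sources that were reset have total size at most $\xi$, so

$$\sum_{\ell\text{ fast}}\mathbb P(\hat d_\ell\ne\tilde d_\ell)\le9Kn\xi,\qquad\sum_{\ell\text{ fast}}(c_\ell-\hat c_\ell)\le9K\xi.\tag{5}$$

**Lemma 3.** Consider a finite, adaptively chosen sequence of services with fresh delays, at most $n$ of which have $\hat d>0$. Suppose each fast source uses the above rule at most $n$ times, and that its other services, and those of medium sources, use $\hat d=\tilde d$. Let $Z$ be the maximum of $|\sum(\bar d-\hat d)|$ over blocks of consecutive services. Then $\mathbb EZ\le7\varepsilon$.

*Proof:* See Appendix C. ∎

### C. The Frame Problem

The *frame problem* has epochs $k=0,\dots,n-1$, at times $k\theta$. At each epoch $k\ge1$, each fast source shows an independent bit with mean $\beta_\ell$. A bit equal to $1$ represents a packet stamped $k\theta$. At an epoch when the channel is free, a *controller* makes moves until one of them takes positive time. There are three kinds of move.

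- *Probe* a fast source $\ell$ not yet probed at this epoch. This takes time $j\theta$ with probability $p_\ell(j)$, and zero time otherwise. At its end, it delivers the latest stamp that $\ell$ had at its start.
- Play a *token* of a slow type $\nu$. This takes a time drawn from $\nu$.
- Idle for time $\theta$.

The *frame age* of $\ell$ at time $t$ is $t$ minus its latest delivered stamp, or $t$ if there is none. Let $\phi_\ell$ be the average over $[0,H]$ of the frame age truncated at $A$. Let $P$ be $1/H$ times the sum of $\hat c_\ell$ over all probes, and let $S_\nu\le n$ count the tokens of type $\nu$.

**Definition 4.** The *excess* of a causal, possibly randomized controller is the least $\lambda\ge0$ such that

$$\mathbb E\phi_\ell+\mathbb EP+P_0\le\hat\alpha_\ell+\lambda\quad\text{for all fast }\ell,\tag{6}$$

$$\sum_\nu\bar\nu\,(q_\nu-\mathbb ES_\nu)_+\le\lambda\sqrt H/\varepsilon.\tag{7}$$

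**Lemma 4.** If $\boldsymbol\alpha\in\mathcal C$, some controller has excess at most $9\varepsilon$.

*Proof:* See Appendix C. ∎

The *reduced problem* replaces each crowd by $1/\eta$ sources with equal shares, keeping $\beta$, $\hat\alpha$, $p_G$ and $\hat c_G$. These are valid probabilities, because $\sum_G\|p_G\|_1\le8K/\theta\le n$.

The number of deterministic controllers for the reduced problem is bounded in terms of $\varepsilon$. Every controller is a mixture of these. Minimizing the excess is therefore a linear program whose size depends only on $\varepsilon$.

**Lemma 5.** A controller with excess $\lambda$ for either the frame problem or the reduced problem yields one with excess at most $\lambda+\varepsilon$ for the other. For fixed $\varepsilon$, the controller obtained from the reduced problem uses $O(N)$ operations per epoch.

*Proof:* See Appendix D. ∎

### D. The Inner Policy

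The inner policy works in *rounds*, each consisting of $B$ frames and a cleanup. The first $H$ time units of a frame are its *window*. All other time is *overtime*. *Window time* is measured by a clock that runs only in windows.

Each slow source marks packets in window time. After a mark, it waits $T_\ell-\mu_\ell+BH$ and then marks the next packet generated in a window. The marks form a renewal process with mean gap $T'_\ell=T_\ell+BH$. To make it stationary, the initial wait is zero with probability $\mu_\ell/T'_\ell$, and otherwise uniform on $[0,T'_\ell-\mu_\ell]$. A source thus has at most one mark in a round, with probability $BH/T'_\ell$. Each mark becomes a *request* in the next round.

**Algorithm 1: one round of the inner policy.**

1. In each of the $B$ frames, run a fresh copy of the controller, measuring time from the start of the frame.
   - Process epoch $k$ once time $k\theta$ is reached and the preceding service has ended.
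   - Form the bit of $\ell$ by thinning to mean $\beta_\ell$ the indicator of a packet in $((k-1)\theta,k\theta]$.
   - For a probe of $\ell$, serve $\ell$ and report $\hat d_\ell$.
   - For a token $\nu$, serve pending requests of type $\nu$ in index order until one has $\hat d>0$, and report that value. If the requests run out, report an independent draw from $\nu$.
   - End the frame when all its epochs are processed, its last service has ended, and time $H$ is reached.
2. In the cleanup, serve all requests of this round that are still pending.

A token reports a value with law $\nu$ regardless of the past. Hence the controller's runs are independent, exact copies of the frame problem.

**Lemma 6.** For an admissible pair and a controller with excess at most $11\varepsilon$, the inner policy satisfies

$$\langle\Delta'_\ell\wedge A\rangle+\langle(e-A)_+\rangle\le\alpha_\ell+O(\varepsilon)\quad\text{for fast }\ell,\tag{8}$$

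$$\langle\Delta'_\ell\wedge(\alpha_\ell/\varepsilon^5)\rangle\le(1+O(\varepsilon))\alpha_\ell\quad\text{for slow }\ell.\tag{9}$$

*Proof:* See Appendix E. ∎

### E. Competitive Ratio

**Algorithm 2: construction of $\pi_\varepsilon$.**

1. Find an admissible $K$. If there is none, reject.
2. Minimize the excess in the reduced problem. If the minimum exceeds $10\varepsilon$, reject.
3. Convert the optimal controller using Lemma 5, and run it in Algorithm 1.
4. Add polls, with $r_\ell=1/(\varepsilon\alpha_\ell)$ for medium sources and $r_\ell=\varepsilon/\alpha_\ell$ for the others.

We can now prove our main theorem.

**Theorem 1.** There is a function $g$ with the following property. For every $\varepsilon>0$, every system of Section II and every positive target vector $\boldsymbol\alpha$, one can in $g(\varepsilon)N$ operations either correctly report that $\boldsymbol\alpha\notin\mathcal C$, or construct $\pi_\varepsilon\in\Pi$ with

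$$\langle\Delta_\ell\rangle\le(1+\varepsilon)\alpha_\ell\quad\text{for every source }\ell.$$

In particular, $\mathrm{CR}_{\pi_\varepsilon}\le1+\varepsilon$.

*Proof:* By Corollary 1 and Lemmas 4 and 5, Algorithm 2 never rejects a vector in $\mathcal C$. For fixed $\varepsilon$, it makes a constant number of passes over the sources and solves a linear program of constant size.

Suppose it does not reject. The converted controller has excess at most $11\varepsilon$, so Lemma 6 applies. Admissibility gives $\rho+\sigma\le14\varepsilon$. Since $e\le(\Delta'_\ell\wedge A)+(e-A)_+$, inequality (8) for a source with $\alpha_\ell=1$ gives $\langle e\rangle=O(1)$.

For a fast or slow source, apply (3) with $\kappa=\varepsilon$, and with $a=A$ or $a=\alpha_\ell/\varepsilon^5$, respectively. In both cases $a\ge\alpha_\ell/\varepsilon^5$. Also, $\mathbb EF_\ell^2\le2(\mathbb EF_\ell)^2\le8\alpha_\ell^2/\varepsilon^2$. Using $(x-a)_+\le x^2/(4a)$, we get

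$$\mathbb E\big((1+\varepsilon^{-1})F_\ell-a\big)_+\le\frac{8\alpha_\ell^2}{\varepsilon^4a}\le8\varepsilon\alpha_\ell.$$

For a slow source, $\langle(e-a)_+\rangle\le\langle e\rangle=O(\varepsilon\alpha_\ell)$. Thus (8) and (9) give $\langle\Delta_\ell\rangle\le(1+O(\varepsilon))\alpha_\ell$ in both cases.

For a medium source, take $a=0$ and $\kappa=1/\varepsilon$. The bracket in (3) becomes

$$(1+\varepsilon^{-1})\langle e\rangle+(1+\varepsilon)(\mu_\ell+\varepsilon\alpha_\ell)\le(1+O(\varepsilon))\alpha_\ell,$$

because $\alpha_\ell>\varepsilon^{-2}$ and $\mu_\ell\le\alpha_\ell$. Running the construction with $\varepsilon$ divided by a suitable absolute constant completes the proof. ∎

**Remark 3.** The construction gives a function $g$ bounded by a tower of exponentials of height $O(\varepsilon^{-2})$. For fixed $\varepsilon$, running the policy takes an amortized $O(N)$ operations per generated packet, per service and per unit of time.

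## V. Weighted Sum Expected AAoI Minimization

For positive weights $w_\ell$, let $\Gamma^\star=\inf_{\boldsymbol\alpha\in\mathcal C}\sum_\ell w_\ell\alpha_\ell$. No policy in $\Pi$ has a smaller weighted sum of AAoIs. Serving the sources in round-robin order gives, by the renewal-reward theorem,

$$\Gamma^\star\le\Gamma_0:=\sum_\ell w_\ell\Big(\mu_\ell+\gamma_\ell+\frac{\mathbb EY^2}{2\mathbb EY}\Big),\qquad Y=\sum_i d_i.$$

Put $\Lambda=1+\log(\Gamma_0/\min_\ell w_\ell\mu_\ell)$.

**Theorem 2.** There is a function $g'$ such that, for every $\varepsilon>0$ and every system with finite $s_\ell$, a policy with $\sum_\ell w_\ell\langle\Delta_\ell\rangle\le(1+\varepsilon)\Gamma^\star$ can be constructed in $(2N)^{g'(\varepsilon)}\Lambda^2$ operations.

*Proof:* Take a vector in $\mathcal C$ with weighted sum at most $(1+\varepsilon)\Gamma^\star$, and round its entries up to powers of $1+\varepsilon$. The result $\boldsymbol\alpha^\star$ lies in $\mathcal C$, and $\mu_\ell\le\alpha_\ell^\star\le2\Gamma_0/w_\ell$. Each source therefore has $O(\Lambda/\varepsilon)$ candidate targets.

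Enumerate the source with the smallest target, the value of that target, and $K$. Use that value as the time unit, and allow the other sources only candidates that are at least as large. The *summary* of an assignment of targets consists of:

- the total load and the medium load;
- the numbers $q_\nu$ and $P_0$;
- the number and total size of the light sources of each fast type;
- the multiset of (type, size) pairs of the other fast sources.

The summary determines admissibility and the reduced problem. It is a sum of contributions, each depending on one source and its target.

When the load is at most $7$, each numerical entry takes $O(N)$ values for fixed $\varepsilon$, by the choice of grids. The multiset has at most $8K\Theta/(\eta\xi)$ elements. The number of summaries is thus at most $2N$ raised to a power depending only on $\varepsilon$. Dynamic programming over the sources finds, for each reachable summary, an assignment of least weighted sum.

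Among the admissible summaries whose reduced problem has minimum excess at most $10\varepsilon$, choose the cheapest assignment $\boldsymbol\alpha$. The summary of $\boldsymbol\alpha^\star$ qualifies for some enumerated choice, so $\sum_\ell w_\ell\alpha_\ell\le(1+\varepsilon)^2\Gamma^\star$. The upper bound in the proof of Theorem 1 used only admissibility and the excess. It therefore gives a policy that attains $(1+O(\varepsilon))\boldsymbol\alpha$. Rescale $\varepsilon$. ∎

## VI. An Example for the Policy $\pi_R$

Whenever the channel is free, the policy $\pi_R$ of [1] serves source $\ell$ with probability proportional to $1/T_\ell^{\max}$, where

$$T_\ell^{\max}=\alpha_\ell-\gamma_\ell+\sqrt{(\alpha_\ell-\gamma_\ell)^2-\mu_\ell^2/2}.$$

**Proposition 1.** For every integer $L\ge10$, there is a two-source system with deterministic delays in which $\mathrm{CR}_{\pi_R}\ge L/4$.

*Proof:* Let $\delta=1/(2L)$, $\mu_1=\mu_2=d_1=\delta$ and $d_2=L$. Consider the policy of period $L^2$ that serves source 2 once and source 1 for the rest of the period. Its AAoIs are at most

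$$3\delta+\frac{(L+2\delta)^2}{2L^2}<1\qquad\text{and}\qquad\delta+L+\frac{L^2}2<L^2.$$

Hence $\boldsymbol\alpha=(1,L^2)$ is feasible under either convention of Remark 1.

For this vector, $T_1^{\max}\ge1$ and $T_2^{\max}\le2L^2$. Under $\pi_R$, the ratio of the time spent serving source 2 to that spent serving source 1 is at least $L/(2L^2\delta)=1$. During a service of source 2, the age of source 1 averages at least $L/2$. Its AAoI is therefore at least $L/4$. ∎

**Remark 4.** The analysis in [1] bounds the mean wait of a packet by the mean gap between turns of its source. That step omits length bias, since packets are more likely to be generated in long gaps. None of our proofs uses a result of [1].

## VII. Conclusion

For Poisson packet generation and known, general, non-preemptive delays, every feasible vector of AAoI targets can be met within a factor $1+\varepsilon$ by a policy constructed in linear time for fixed $\varepsilon$. The weighted problem has a polynomial-time approximation scheme as well. A scheme with a practical dependence on $\varepsilon$ remains to be found.

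## Appendix A: Proof of Lemma 1

The transmissions started in an interval of length $t$, each cut off at length $L$, occupy at most $t+L$ time units. A delay is independent of the decision to start its transmission. Hence, if $M_\ell$ counts these transmissions for source $\ell$,

$$\sum_\ell\mathbb EM_\ell\;\mathbb E[d_\ell\wedge L]\le t+L.\tag{10}$$

The ratios $\mathbb ER_\ell(t)/t$ are thus bounded for $t\ge1$, and we choose $t_k$ along which they all converge. Letting $k\to\infty$ and then $L\to\infty$ in (10) proves part 2.

For $L>a$, the inequality $\Delta_\ell\ge e$ gives

$$\Delta_\ell\wedge L\ge(\Delta_\ell\wedge a)+((e\wedge L)-a)_+.$$

Integrate over $[0,t_k+L]$. Each transmission started before $t_k$ contributes at least $\frac12((d\wedge L)-a)_+^2$ to the last term. Take expectations, divide by $t_k$, and let $k\to\infty$ and then $L\to\infty$. This proves part 3.

Part 1 is a version for truncated ages of the single-source tradeoff in [7], which we prove directly. Drop the index $\ell$. Let $y(t)$ be the time since the latest packet was generated. Let $x(t)\le\Delta(t)$ be the age that would result if every transmission delivered the latest packet at its start. For $T\ge\mu$, put $b=T-\mu$ and $J=(T^2-\mu^2)/2$, and define

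$$h(x)=\begin{cases}Tx-x^2/2,&x\le b,\\J+\mu(x-b),&x>b,\end{cases}\qquad\Phi(x,y)=\min\{h(x),J+h(y)\}.$$

Then $h(b)=J$ and $\mu\le h'\le T$, so $0\le\mathbb E\Phi\le J+T\mu$. A transmission replaces $x$ by $y$ and decreases $\Phi$ by at most $J$.

Apart from transmissions, the drift $\mathcal G$ of $\Phi$ is its right derivative in the direction $(1,1)$, plus $(\Phi(x,0)-\Phi(x,y))/\mu$. There are two cases.

- If $h(x)<J+h(y)$, then $\mathcal G=h'(x)-(h(x)-J)_+/\mu=T-x$.
- Otherwise $x\ge b$ and $h(y)\le\mu(x-b)$, so $\mathcal G\ge\mu-h(y)/\mu\ge T-x$.

In both cases, we also have $\mathcal G\ge-h(y)/\mu\ge-Ty/\mu$. Therefore,

$$\mathcal G\ge T-(x\wedge L)-(T+Ty/\mu-L)_+.$$

The variable $y$ is stochastically dominated by an exponential variable with mean $\mu$. So the expectation of the last term tends to zero as $L\to\infty$, uniformly in time. Dynkin's formula on $[0,t_k]$ now gives $\alpha+Jf\ge T$.

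Taking $T=\mu$ gives $\alpha\ge\mu$. If $\alpha>\mu$, take $T$ from (1). Then $J=T(T-\alpha)>0$, so $f\ge1/T$. If $\alpha=\mu$, then $f\ge2/(T+\mu)$ for all $T>\mu$, so $f\ge1/\mu$. ∎

## Appendix B: Proof of Lemma 2

Draw the poll times and their delays in advance. Given $X$, deleting its jump intervals leaves Poisson packet processes with the original rates. The inner system thus has its stand-alone law and is independent of the polls.

Call a pair of real times $t'<t$ *stale* if no packet of $\ell$ generated after $t'$ is delivered by $t$. The integral of $\Delta_\ell$ is the area of the set of stale pairs. The map $V(t)=\inf\{v:X(v)\ge t\}$ satisfies $V(t)\le t$ and carries Lebesgue measure to $dX$.

Let $u+F(u)$ be the inner time of the first poll of $\ell$ that follows the first inner packet of $\ell$ after $u$. Then $F(u)$ has the law of $F_\ell$. For $u<v$, let $I(u,v)$ be the indicator that both

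$$v-u\le\Delta'_\ell(v-)\qquad\text{and}\qquad v-u\le e(v)+F(u).\tag{11}$$

A stale pair with $V(t')=u<v=V(t)$ satisfies (11). Indeed, if the first inequality fails, an inner service delivers a packet generated after $X(u)\ge t'$ by real time $X(v-)\le t$. If the second fails, the poll at $u+F(u)$ follows such a packet. It is issued before a free inner instant earlier than $v$, so it ends by $X(v-)$.

Pairs with $V(t')=V(t)$ contribute $d^2/2$ for each poll of delay $d$. Hence

$$\mathbb E\int_0^t\Delta_\ell\le\frac{\sigma t}2+\mathbb E\iint_{0\le u<v\le t}I(u,v)\,dX(u)\,dX(v).$$

The indicator $I(u,v)$ depends only on the inner system and the polls strictly between $u$ and $v$. Adding a poll at $u$ or $v$ does not change it. By the Mecke formula for Poisson processes [14, Ch. 4], each $dX$ may therefore be replaced by its mean, and the last term equals $(1+\rho)^2\iint\mathbb EI(u,v)\,du\,dv$.

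Fix $v$ and write $x=v-u$. The values $x\le(1+\kappa)a$ contribute at most $(1+\kappa)(\Delta'_\ell(v-)\wedge a)$ to $\int I\,du$. For larger $x$, the second inequality in (11) implies

$$x\le(1+\kappa)e(v)\qquad\text{or}\qquad x\le(1+\kappa^{-1})F(u).$$

In expectation, these cases contribute at most $(1+\kappa)\mathbb E(e(v)-a)_+$ and $\mathbb E((1+\kappa^{-1})F_\ell-a)_+$, respectively. Averaging over $v$ gives (3). ∎

## Appendix C: Proof of Lemma 3 and Lemma 4

### A. Proof of Lemma 3

Call a service a *mismatch* if $\hat d\ne\tilde d$. By (5), the expected number of fast mismatches is at most $9Kn^2\xi$. A slow service is a mismatch with probability at most $n\xi\,\mathbb P(\hat d>0)$, so the expected number of slow mismatches is at most $n^2\xi$. The total is at most $10K/n^2\le\varepsilon/H$. Mismatches thus contribute at most $\varepsilon$ to $\mathbb EZ$.

The partial sums of $\bar d-\tilde d$ form a martingale. Each increment has conditional variance at most $\theta^2\mathbb P(\tilde d>0)$. The expected number of services with $\tilde d>0$ is at most $n+1$, so the total variance is at most $\theta^2(n+1)\le2\varepsilon^2$. By Doob's inequality, the largest absolute partial sum has mean at most $2\sqrt2\,\varepsilon$. A block sum is a difference of two partial sums, so $\mathbb EZ\le(4\sqrt2+1)\varepsilon\le7\varepsilon$. ∎

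### B. Proof of Lemma 4

Take $\pi$ and $t_k$ from Lemma 1, and let $U$ be uniform on $[0,t_k]$. Below, $o(1)$ refers to $k\to\infty$. By (10), the expected number of transmissions of $\ell$ started in $[U,U+H)$ is $Hf_\ell+o(1)$. The expected average of $\Delta_\ell\wedge A$ on this interval differs by $o(1)$ from its expected average on $[0,t_k]$.

*The controller.* It simulates $\pi$ privately up to $U$, and then identifies frame time $t$ with simulated time $U+t$.

Couple each bit with the Poisson packets of its slot so that a bit $1$ implies a packet, and a packet with bit $0$ has probability at most $\xi$. On seeing a bit, the controller samples the packets of that slot from their conditional law. It simulates all other packets privately.

The controller handles the transmissions started in $[U,U+H)$ in order, each at the first available epoch not earlier than its start. It idles when there is none to handle.

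- For a fast source not yet probed at this epoch, it probes the source and takes the duration as $\hat d$.
- For a slow source $\ell$, with probability $m_\ell$ it plays a token of its type and takes the duration as $\hat d$. Otherwise $\hat d=0$.
- In all other cases, it draws $\hat d=\tilde d$ privately and idles for that long.

It then draws the simulated delay $d$ from its conditional law given $\hat d$. Transmissions that remain when the epochs run out are *skipped*, and are simulated privately. Every simulated delay is fresh and has the correct law, so the simulation has the law of $\pi$.

*Lag.* Suppose the $i$th transmission starts at frame time $\tau_i$ and is handled at epoch $k_i$. Then

$$k_i\theta=\max\{\theta\lceil\tau_i/\theta\rceil,\;k_{i-1}\theta+\hat d_{i-1}\},\qquad\tau_i\ge\tau_{i-1}+\bar d_{i-1}.$$

Apply Lemma 3 to the handled transmissions. By this recursion, each of them starts and ends in the frame problem at most $\theta+Z$ later than in the simulation. By the same recursion, the first skipped transmission starts at time $H-\theta-Z$ or later.

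*Ages and prices.* Fix a fast source $\ell$. Except with probability $n\xi$, none of its packets has bit $0$. In that case, suppose a packet generated after $U$ is delivered in the simulation by frame time $t-\theta-Z$, where $t<H$. Then a stamp at least as recent is delivered by time $t$. For a repeated transmission within an epoch, the earlier zero-duration probe has already delivered it.

So the frame age at $t\ge\theta+Z$ is at most $\Delta_\ell(U+t-\theta-Z)+\theta+Z$. This also holds if no such packet was delivered, since the frame age is at most $t$. Before time $\theta+Z$, the frame age is at most $\theta+Z$. Consequently,

$$\mathbb E\phi_\ell\le\frac1H\,\mathbb E\int_U^{U+H}(\Delta_\ell\wedge A)\,dt+\theta+7\varepsilon+An\xi.$$

Since $\hat c_i\le c_i$ and $f_i\ge1/T_i$, we also have $\mathbb EP+P_0\le\sum_i f_ic_i+o(1)$. As $\theta+An\xi<2\varepsilon$, inequality (2) with $a=A$ gives (6) with $\lambda=9\varepsilon$ for large $k$.

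*Tokens.* Let $M_\ell$ now count the skipped transmissions of $\ell$. Since $f_\ell\ge1/T_\ell$,

$$(q_\nu-\mathbb ES_\nu)_+\le\sum_{\ell\text{ of type }\nu}m_\ell\,\mathbb EM_\ell+o(1).$$

Whether a transmission is skipped does not depend on its own delay. By (4), the left side of (7) is thus at most twice the expected sum of $\bar d$ over skipped transmissions, plus $o(1)$.

That sum is at most $\theta+Z$ plus the largest delay of a transmission started in $[U,U+H)$. By Corollary 1, the squares of those delays have expected sum at most $2H+o(1)$. So the largest has mean at most $\sqrt{2H}+o(1)$. For large $k$, the left side of (7) is at most $4\sqrt H$, as required. ∎

## Appendix D: Proof of Lemma 5

The same argument proves both directions. Call the crowd members of the problem with the given controller *leaders*, and those of the other problem *followers*.

Fix the controller's random seed at the start. Its action at a free epoch is then a list of sources, probed until one takes positive time, followed by a token or an idle move if none does. The *history* of a source records its bits and, for each epoch, either "not probed" or the duration of its probe. There are at most $(2n+4)^n\le D$ histories at any stage. There are at most $D$ crowds, and $\sum_G\|p_G\|_1\le D$.

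### A. The New Controller

The new controller simulates the given one. Individuals and tokens are common to both problems, and the leaders' bits are drawn privately. Let $x_G(h)$ and $y_G(h)$ be the total shares of the leaders and of the followers in crowd $G$ with history $h$.

At each free epoch, each follower in $G$ with history $h$ independently picks a leader $i$ in $G$ with that history, with probability $\psi_i/x_G(h)$. If there is no such leader, the follower is not probed at this epoch.

A probe of a leader is executed by probing its followers in order. The first positive duration is reported as the leader's duration, and zero is reported if there is none. This is a valid controller, and the channel is busy at the same epochs in both problems. When the leaders come from the reduced problem, it takes $O(N)$ operations per epoch for fixed $\varepsilon$.

### B. Error per Step

Let $\mathcal L$ be the whole simulated history, including the seed. For a set $F$ of at most two followers, define the *ideal law* of $(\mathcal L,(h_f)_{f\in F})$ as follows. The history $\mathcal L$ has its true law under the given controller. Given $\mathcal L$, the histories $h_f$ are independent, each with the law $x_G$ of its crowd.

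Let $\delta$ be the largest total variation distance between the actual and ideal laws, over all such $F$. Initially $\delta=0$.

Expand $(y_G(h)-x_G(h))^2$ as a sum over pairs of followers. The diagonal terms total at most $\eta$, and each off-diagonal term has mean zero under the ideal law. Thus $\mathbb E(y_G(h)-x_G(h))^2\le\eta+2\delta$, and

$$\mathbb EW\le D^2\sqrt{\eta+2\delta},\qquad\text{where }W=\sum_{G,h}|y_G(h)-x_G(h)|.\tag{12}$$

*Revealing the bits.* Given the past, the share of leaders with history $h$ and a specified new bit has variance at most $\sum_i\psi_i^2\le\eta$. Its mean is the probability that a follower with history distributed as $x_G$ has history $h$ and that new bit. Summing over the extended histories shows that $\delta$ increases by at most $D\sqrt\eta$.

*Making the moves.* At a busy epoch, $\delta$ does not change. For a free epoch, we use Le Cam's inequality [15] in the following form. Let independent random vectors each equal zero or a standard unit vector, and be nonzero with probabilities $b_i$. Their sum is within total variation distance $\sum_i b_i^2$ of a vector of independent Poisson variables with the same means. Two such Poisson vectors are within the $\ell_1$ distance of their means.

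Draw a potential probe duration for every source. Condition on the entire past and on the leaders picked by $F$. A follower outside $F$ produces the *hit* $(i,j)$ if it picks leader $i$ and has potential duration $j\theta>0$. These followers act independently. The expected number of hits $(i,j)$ is

$$\psi_i\,p_G(j)\,\frac{y_G^{-F}(h_i)}{x_G(h_i)},$$

where $y^{-F}$ omits the followers in $F$.

In a true step of the given problem, each leader $i$ independently has potential duration $j\theta$ with probability $\psi_ip_G(j)$. Call this a hit $(i,j)$ too. For either collection of hits, Le Cam's error is at most $\eta\sum_G\|p_G\|_1^2\le\eta D^2$. The two mean vectors differ by at most $D(W+2\eta)$ in $\ell_1$.

We can therefore couple the two vectors of hit counts so that they agree except with probability $2\eta D^2+D(W+2\eta)$. The true hits have a fixed law, so they are independent of everything conditioned on.

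Except with a further probability $4\eta D$, no member of $F$ has a positive potential duration, and no leader picked by $F$ has a true hit. Outside all these exceptional events, the simulation makes exactly the true step. Each member of $F$ also receives the same new history entry as its leader, or "not probed" if it has no leader.

Up to these errors, the transition of $(\mathcal L,(h_f)_{f\in F})$ is thus the following: the members of $F$ pick leaders, a true step is made, and they copy their leaders' entries. This transition carries the ideal law to the ideal law. Indeed, under the ideal law, the leaders picked are independent draws from the shares, independent of $\mathcal L$ and of the step. By (12), $\delta$ increases by at most

$$D^3\sqrt{\eta+2\delta}+8\eta D^2.$$

### C. The Excess

In either kind of step, the new value of $\delta+\eta$ is at most $11D^3\sqrt{\delta+\eta}$. After at most $2n$ steps, induction gives

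$$\delta\le(11D^3)^2\eta^{4^{-n}}=121/D^2.$$

The cost $\phi$ and the number of probes of a source are functions of its history. So each follower's expected cost is within $A\delta$ of the share-weighted expected cost of the leaders in its crowd, all of whom have the same $\hat\alpha$. Each individual's expected cost changes by at most $A\delta$.

Likewise, $\mathbb EP$ changes by at most $8Kn\delta/H\le n\delta$. Each $\mathbb ES_\nu$ changes by at most $n\delta$, so the left side of (7) changes by at most $\Theta Hn\delta=D\delta$. The excess therefore increases by at most $D\delta\le121/D\le\varepsilon$. ∎

## Appendix E: Proof of Lemma 6

Every round lasts at least $BH$, so $[0,t]$ is covered by the first $\lceil t/(BH)\rceil$ rounds. It suffices to bound expected integrals over each round and divide by $BH$.

### A. Long Services

A service of delay $d$ contributes $\chi(d)$ to the integral of $(e-A)_+$. In a round, a slow source has a request with probability at most $BH/T_\ell$. By (5), the sum of $\chi(d)$ over the services of a round satisfies

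$$\mathbb E\sum\chi(d)\le B(H\,\mathbb EP+9Kn\xi)+BH(P_0+\xi)\le BH(\mathbb EP+P_0+\varepsilon).\tag{13}$$

Hence

$$\langle(e-A)_+\rangle\le\mathbb EP+P_0+\varepsilon.\tag{14}$$

By (6) for a source with $\alpha_\ell=1$, the right side of (13) is $O(BH)$.

### B. Overtime

Within a frame, keep the sequence of moves fixed and recompute the service times with $\bar d$ in place of $d$. This changes nothing before time $H$. If service $i$ belongs to epoch $k_i$, its recomputed start time $\tau_i$ satisfies

$$\tau_i=\max\{k_i\theta,\;\tau_{i-1}+\bar d_{i-1}\},\qquad k_i\theta\ge k_{i-1}\theta+\hat d_{i-1}.$$

With $Z$ as in Lemma 3, it follows that

$$\tau_i\le k_i\theta+Z,\qquad\tau_i+\bar d_i\le k_i\theta+\hat d_i+Z.\tag{15}$$

If $d-A\ge2\sqrt H$, then $d-A\le\chi(d)/\sqrt H$. Since $A\le\sqrt H$ and $3\sqrt H\le H$, every delay satisfies

$$d\le3\sqrt H+\chi(d)/\sqrt H,\qquad d-\bar d\le\chi(d)/\sqrt H.\tag{16}$$

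By (15) and (16), the overtime of a frame is at most $Z+3\sqrt H+2\sum\chi(d)/\sqrt H$, where the sum is over its services. By (13), the frames of a round have expected total overtime $O(B\sqrt H)$.

For the cleanup, draw the delay and reported delay of each request in advance. Let $Q_\nu$ count the round's requests of type $\nu$ with $\hat d>0$, and let $S^*_\nu$ count its tokens of that type. Each token removes one such request if any remains. Exactly $(Q_\nu-S^*_\nu)_+$ of them reach the cleanup.

Whether a request reaches the cleanup does not depend on its own delay. By (4), the expected sum of $\bar d$ in the cleanup is therefore at most $2\sum_\nu\bar\nu\,\mathbb E(Q_\nu-S^*_\nu)_+$.

Windows begin at stopping times and have fixed length, so the packet processes in window time are independent Poisson processes. Hence $Q_\nu$ is a sum of independent Bernoulli variables. We have

$$\operatorname{Var}Q_\nu\le\mathbb EQ_\nu\le7nB,\qquad\sum_\nu(\mathbb EQ_\nu-Bq_\nu)_+\le B\xi.$$

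Also, $S^*_\nu$ is a sum of $B$ independent copies of $S_\nu$, so its variance is at most $n^2B$. Using (7),

$$\sum_\nu\bar\nu\,\mathbb E(Q_\nu-S^*_\nu)_+\le11B\sqrt H+BH\xi+2\Theta Hn\sqrt B=O(B\sqrt H),$$

because $\Theta Hn=\sqrt B$. By (13) and (16), restoring the untruncated delays adds $O(B\sqrt H)$. Altogether,

$$\mathbb E[\text{overtime in a round}]=O(B\sqrt H)=BH\cdot O(\varepsilon/A).\tag{17}$$

### C. Fast Sources

Consider a time $t$ of a window with $A+Z\le t<H$. If the frame age at $t-Z$ is below $A$, it comes from a delivered stamp. By (15), the corresponding service has ended by $t$. The monitor then holds a packet generated at most $\theta$ before that stamp.

Thus $\Delta'_\ell(t)\wedge A$ exceeds the truncated frame age at $t-Z$ by at most $Z+\theta$. This is also true when that frame age is at least $A$. The integral of $\Delta'_\ell\wedge A$ over the window is therefore at most

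$$H\phi_\ell+A(A+Z)+H(Z+\theta),$$

which has mean $H(\mathbb E\phi_\ell+O(\varepsilon))$. Overtime adds $O(\varepsilon)$ to the long-run mean, by (17). So $\langle\Delta'_\ell\wedge A\rangle\le\mathbb E\phi_\ell+O(\varepsilon)$. Adding (14) and using (6) proves (8).

### D. Slow Sources

By stationarity and (1), at any fixed window time, the expected window time since the last mark (or since time zero) is at most

$$\frac{(T'_\ell)^2+\mu_\ell^2}{2T'_\ell}\le\alpha_\ell+BH/2.$$

Each marked packet, or a fresher one, is delivered by the end of the next round. This is within $2BH$ units of window time.

Let $a=\alpha_\ell/\varepsilon^5$. The integral of $\Delta'_\ell\wedge a$ is the area of the set of pairs $u<v\le u+a$ that are stale, as defined in Appendix B, for the inner policy. Pairs with an endpoint in overtime have area at most $2a$ times the total overtime.

If both endpoints of a stale pair are in windows, no mark lies between $u$ and the point $2BH$ units of window time before $v$. Such pairs have expected area at most $\alpha_\ell+3BH$ per unit of window time. By (17),

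$$\langle\Delta'_\ell\wedge a\rangle\le\alpha_\ell+3BH+O(a\varepsilon/A).$$

Finally, $BH=\varepsilon K^+<\varepsilon\alpha_\ell$ and $a/A\le\alpha_\ell$. This proves (9). ∎
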